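# Communicating Timed Processes with a Single Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdulla, Atig and Krishna showed that reachability is undecidable for three one-clock timed automata connected in a line by perfect timed channels. We ask how many clocks are needed, and show that one local clock in the whole network suffices. Reachability is undecidable for a pipeline of seven processes, six of which have no clock. The number of clocks is optimal, since acyclic networks without clocks are decidable. Additional processes are unavoidable: acyclic networks of three processes are decidable as soon as one has no clock, and so are those of at most five processes in which only one has clocks.

We also locate the decidability border for all tree-shaped networks with at least eight non-leaf processes. Reachability is decidable exactly when no process has clocks, or when a single process has clocks and the channels, apart from those at clockless leaves, all point towards it or all point away from it. The latter case is Ackermann-complete when the network is part of the input. All results concern local clocks, and hold in discrete and in dense time.

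## 1 Introduction

Finite-state processes that communicate over perfect FIFO channels have a decidable reachability problem exactly when the network has no undirected cycle [15, 12]. Several papers have examined what remains of this result when time is added [11, 5, 1, 4]. In the *communicating timed automata* (CTA) of Abdulla, Atig and Krishna [1], processes are timed automata, and a receiver can test the age of a message. They proved that, in discrete time and with local clocks, two processes joined by one channel are decidable in EXPTIME, whereas three processes in a line are undecidable.

Their undecidability proof stores counters in the delays between neighbouring processes. Each of the three processes uses a clock to keep its pace. A process without clocks can pause at any moment, and a single pause corrupts the counters. One might therefore expect decidability when only one process, say a controller, has a clock.

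In this paper, we show that one clock is enough for undecidability. There are two ideas. First, two adjacent clockless processes can use message ages to wait *at least* a prescribed time. Second, the prescribed times can be balanced between processes that run before the clocked process and processes that run after it. All processes can then finish simultaneously only if none ever waited too long.

The second idea needs channels in both directions relative to the clock. We show that without them the problem is decidable, though Ackermann-complete. For example, in a pipeline of at least eight processes with one clock, reachability is decidable if and only if the clock belongs to one of the first two or last two processes. We also prove that the three-process theorem of [1] needs all three of its clocks.

**Related Work.** The closest result is due to Clemente [4]. For a richer dense-time model, he showed that a topology is decidable if and only if it is acyclic and each component has at most one channel with inequality tests on message clocks. This extends the classification of Clemente, Herbreteau, Stainer and Sutre [5] for untimed channels with emptiness tests. Both classifications allow every process to measure time. Every topology with two or more channels considered here lies on the undecidable side of [4], and we refine that side according to where the clocks are. To our knowledge, three was the smallest number of local clocks known to give undecidability for acyclic CTA.

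We reuse two reordering techniques: letting processes run at different local times [11, 5, 1], and pairing each write with its read [15]. They are combined in [4]. Detecting losses through a conserved quantity is familiar from lossy counter machines [13, 17], and Hampson, Kikot and Kurucz [8] recover reliable counters from lossy and gainy approximations. Here all errors are delays, and the clockless processes have no counters to operate. Our result on small networks is related to the decidability of two-counter machines with one test and one reset [7]. In our setting both counters are tested, and an error may move a unit from one to the other.

| Processes with clocks | Tree-shaped network | Reachability | Where |
|---|---|---|---|
| 3 | 3 processes | Undecidable | [1] |
| at most 2 | 3 processes | Decidable | Corollary 9 |
| 2 (one clock each) | a pipeline of 6 | Undecidable | Corollary 4 |
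| 1 | at most 5 processes | Decidable | Corollary 9 |
| 1 (one clock) | a pipeline of 7 | Undecidable | Corollary 4 |
| 1 | aligned, part of the input | Ackermann-complete | Theorem 5 |
| at least 1 | not aligned, at least 8 non-leaves | Undecidable | Theorem 10 |
| 0 | any | Decidable | Theorem 5 |

*Table 1. Overview. Aligned networks are defined in Section 3.*

## 2 Preliminaries

Vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector. Ackermann-completeness refers to the class $\mathbf F_\omega$ under primitive recursive reductions [16]. We use the following known facts.

**(F1)** It is undecidable whether a two-counter machine, started with zero counters, halts with zero counters [14].

**(F2)** A *lossy counter machine* has increments, decrements and zero tests, and its counters may decrease at any moment. Control-state reachability from zero counters is Ackermann-hard [17].

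**(F3)** Let $(q_k,v_k)_k$ be a sequence in $Q\times\mathbb N^n$, with $Q$ finite and the entries of $v_k$ at most $c(k+1)$. If there are no $k<l$ with $q_k=q_l$ and $v_k\le v_l$, its length is at most Ackermannian in $|Q|+n+c$ [6].

**(F4)** A *2-VASS* is a finite automaton with two counters over $\mathbb N$ whose transitions add vectors of $\mathbb Z^2$. For each 2-VASS one can compute finitely many *schemes* $\alpha_0\beta_1^*\alpha_1\cdots\beta_k^*\alpha_k$, with paths $\alpha_i$ and cycles $\beta_i$, with the following property. Whenever one configuration reaches another, it does so along a path of one of these schemes ([10]; [2, Theorem 1]). In particular, the reachability relation is effectively Presburger definable.

**(F5)** Suppose a one-counter automaton starts from an ultimately periodic set of values in each state. Then the values reachable in each state form an ultimately periodic set. This is a special case of the preservation of regularity by pushdown systems [3].

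## 3 Communicating Timed Automata

Time ranges over $\mathbb N$ or over $\mathbb R_{\ge0}$; every statement below holds for either choice. A CTA consists of a directed graph $(V,E)$ of *processes* and *channels*, with a timed automaton for each process. All clocks are local and start at $0$.

A transition has a guard, a set of clocks to reset, and an operation. A guard is a conjunction of constraints $x\bowtie k$ with $k\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The operation is one of the following.

1. $\mathsf{nop}$, an internal step.
2. $e!m$, which appends the message $m$ with age $0$ to an outgoing channel $e$.
3. $e?(m\in I)$, which removes $m$ from the head of an incoming channel $e$ if its age lies in $I$. The interval $I$ has endpoints in $\mathbb N\cup\{\infty\}$.

Time may pass at any moment, and it increases all clocks and ages equally. As in [1], there are no invariants and no urgency.

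**Architectures.** Undirected cycles give undecidability without clocks, and different components can be analysed separately. We therefore assume that the underlying undirected graph is a tree with at least two processes. An *architecture* $\mathcal A$ is such a graph in which each process is declared to be

- *exact*: it may use any clocks and guards;
- *lazy*: it may use clocks, but only in constraints $x\ge k$ and $x>k$; or
- *clockless*: it has no clocks.

Our main interest is in exact and clockless processes. Lazy ones arise in the proofs.

The *core* is obtained by deleting the clockless leaves, once. A channel $u\to v$ points *towards* a process $r$ if $v$ is closer to $r$ than $u$ is, and *away from* $r$ otherwise. The architecture is *aligned* if it has exactly one exact process $r$, and the channels of the core all point towards $r$ or all point away from $r$. A *pipeline* is a directed path $P_1\to\dots\to P_n$.

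**The Reachability Problem.** Given a CTA over $\mathcal A$ and a target location for each process, we ask whether all processes can reach their targets with all channels empty.

Equivalently, we ask for a *witness*. This is a run of each process from its initial location to its target, with a date for each transition and all guards satisfied. On each channel, the same sequence of messages must be written and read. The date of each read minus the date of the matching write must lie in the interval of that read. A witness yields a global run by sorting the transitions by date and breaking ties in a topological order of the processes.

**Round Automata.** For a vector $t$ indexed by $V$ and a channel $e=(u,v)$, put $\mathrm{age}_e(t)=t_v-t_u$. Since the graph is a tree, every vector in $\mathbb Z^E$ is the age vector of some $t\in\mathbb N^V$, which is unique up to adding a constant.

A *round automaton* over $\mathcal A$ is a finite automaton with transitions $(q,d,q')$, where $d\in\mathbb N^V$. Each state $q$ assigns a nonempty interval $I_q(e)\subseteq\mathbb N$ to each channel. This interval is $\mathbb N$ unless we specify otherwise. The initial and final states assign $\{0\}$ to every channel.

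A configuration is a pair $(q,t)$ with $t\in\mathbb N^V$ and $\mathrm{age}_e(t)\in I_q(e)$ for all $e$. A transition $(q,d,q')$ allows a step between configurations $(q,t)$ and $(q',t')$ if
$$t'-t\ge d,\qquad\text{with equality at every exact process.}$$
An accepting run leads from the initial state with $t=0$ to the final state. Intuitively, $t_p$ is the date at which process $p$ performs the current round.

The *blocks* of a nonempty set $F\subseteq E$ are the components left after removing $F$. We call $F$ *solid* if no block consists of a single clockless process. The architecture $\mathcal A/F$ has the blocks as processes and $F$ as channels. A block is exact if it contains an exact process, and lazy otherwise. The following lemma, proved in Appendix A, underlies our lower bounds.

**Lemma 1.** *Let $F$ be solid. From a round automaton over $\mathcal A/F$ one can construct, in polynomial time, a CTA over $\mathcal A$ whose targets are reachable if and only if the round automaton has an accepting run. Each exact or lazy process uses one clock.*

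For the upper bounds we need a translation in the other direction. A *terminal* is a clockless process that has only outgoing or only incoming channels. A set of channels is *admissible* if it omits at least one channel of each terminal.

Given $M\in\mathbb N$, a channel is *long* in a configuration if its age exceeds $M$. A configuration is *normal* if its long channels form an admissible set. A run is normal if its configurations are normal and each step has $t'-t\in\{0,1\}^V$. Appendix B proves the following.

**Lemma 2.** *From a CTA over $\mathcal A$ one can compute, in exponential time, a number $M$ and a round automaton $\mathcal R$ over $\mathcal A$, with labels in $\{0,1\}^V$ and finite interval endpoints at most $M$, such that the following are equivalent:*

1. *the targets are reachable;*
2. *$\mathcal R$ has a normal accepting run;*
3. *$\mathcal R$ has an accepting run.*

## 4 Acyclic CTA with Few Clocks

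### 4.1 Undecidable Reachability with One Clock

**Theorem 3.** *Reachability over $\mathcal A$ is undecidable, even with one clock per exact or lazy process, in each of the following cases.*

- *(a) There are three exact processes.*
- *(b) For some exact process $r$, a solid set of three channels contains a channel pointing towards $r$ and one pointing away from $r$.*
- *(c) A solid set of three channels puts two exact processes in different blocks.*

*Proof.* In case (a), partition the tree into three connected parts that each contain an exact process. Let $F=\{e_1,e_2\}$ be the channels between the parts; this set is solid. In the other cases, let $F$ be the given set. By Lemma 1 and (F1), it suffices to simulate a two-counter machine by a round automaton over $\mathcal A/F$.

**The Weights.** In cases (b) and (c), we choose an integer weight $\varphi_B$ for each block $B$ such that:

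- the weights sum to zero;
- every lazy block has positive weight;
- in the resulting identity $\varphi\cdot t=\sum_{e\in F}w_e\,\mathrm{age}_e(t)$, some $w_e$ is positive and some is negative.

In case (b), give weight $-3$ to the block $R$ of $r$ and weight $1$ to the others. Then $\varphi\cdot t=\sum_B(t_B-t_R)$. Hence $|w_e|$ is the number of blocks that $e$ separates from $R$, and $w_e>0$ exactly when $e$ points away from $r$.

In case (c), let $r,r'$ be the two exact processes, and suppose that (b) applies to neither with this $F$. A channel between them points towards one and away from the other. We may thus assume that all of $F$ points away from $r$ and towards $r'$. All of $F$ then lies between $r$ and $r'$, so $\mathcal A/F$ is a pipeline with exact ends. Take $\varphi=(-1,1,1,-1)$, which gives $w=(1,0,-1)$.

**The Encoding.** One of the two signs occurs exactly once among the $w_e$. Number the channels so that $w_3\ne0$, $w_1w_3\le0$ and $w_2w_3\le0$. We encode the counter values $(c_1,c_2)$ by the ages
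$$\mathrm{code}(c_1,c_2)=\bigl(|w_3|c_1,\ |w_3|c_2,\ |w_1|c_1+|w_2|c_2\bigr).$$
This map is linear, and $w\cdot\mathrm{code}(c_1,c_2)=0$. In case (a), let $\mathrm{code}$ be the identity.

The round automaton follows the control of the machine. An instruction that adds $z\in\mathbb Z^2$ to the counters is labelled by a nonnegative vector $d$ whose age vector is $\mathrm{code}(z)$. A test $c_j=0$ or $c_j>0$ passes through a state that assigns $\{0\}$ or $[1,\infty)$ to $e_j$. The transitions used for tests, and those connecting the machine to the initial and final states, have label $0$. In cases (b) and (c), every label $d$ therefore satisfies $\varphi\cdot d=0$.

**Correctness.** Consider an accepting run with vectors $t^0,\dots,t^n$ and labels $d^1,\dots,d^n$. Let $\sigma^i=t^i-t^{i-1}-d^i$ be the additional waiting in step $i$. The accepting runs in which every $\sigma^i$ is zero correspond precisely to the computations that halt with zero counters. It remains to show that there are no other accepting runs.

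Each $\sigma^i$ is nonnegative and vanishes on exact blocks, which settles case (a). In the other cases, $t^0$ and $t^n$ are constant vectors, so
$$0=\varphi\cdot(t^n-t^0)=\sum_{i=1}^n\varphi\cdot\sigma^i=\sum_{i=1}^n\ \sum_{B\text{ lazy}}\varphi_B\,\sigma^i_B .$$
All weights in the last sum are positive. Hence every $\sigma^i$ is zero. ∎

**Corollary 4.** *Reachability is undecidable for the pipeline of seven processes in which $P_3$ has one clock and the others have none. It is also undecidable for the pipeline of six processes in which $P_1$ and $P_6$ have one clock each and the others have none.*

*Proof.* For the first claim, apply (b) with blocks $\{P_1,P_2\},\{P_3\},\{P_4,P_5\},\{P_6,P_7\}$. For the second, apply (c) with blocks $\{P_1\},\{P_2,P_3\},\{P_4,P_5\},\{P_6\}$. ∎

In the seven-process pipeline, $\varphi=(1,-3,1,1)$. From left to right, the ages between the blocks are $2c_1+c_2$, $c_1$ and $c_2$. The labels can be chosen as follows.

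| inc $c_1$ | dec $c_1$ | inc $c_2$ | dec $c_2$ |
|---|---|---|---|
| $(0,2,3,3)$ | $(3,1,0,0)$ | $(0,1,1,2)$ | $(2,1,1,0)$ |

The corollary also holds for reachability of a single location of the last process, with no condition on the channels. For this, each process, on reaching its target, reads an end marker from its predecessor (if any) and writes one to its successor (if any).

### 4.2 Decidable Reachability for Aligned Architectures

**Theorem 5.** *Reachability is decidable over architectures with no exact process. Over aligned architectures, given as part of the input, it is Ackermann-complete. The lower bound holds for pipelines whose only clock belongs to the last process.*

*Proof.* Take $\mathcal R$ and $M$ from Lemma 2. If no process is exact, every path of $\mathcal R$ can be followed: in each step, choose a vector satisfying the next state and add a large constant. The problem then reduces to reachability in a finite graph.

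**Upper Bound.** Let $r$ be the exact process. Reverse all channels and transitions, and exchange the initial and final states. This maps an accepting run $t^0,\dots,t^n=T\mathbf 1$ to the accepting run $T\mathbf 1-t^n,\dots,T\mathbf 1-t^0$, and it preserves normality. We may therefore assume that the core points towards $r$.

Define the *lag* of $p$ as $\ell_p=t_r-t_p$. In a normal configuration, core processes have nonnegative lag. The remaining processes are terminal leaves, so their lag is at least $-M$. In terms of lags, a step with label $d$ is the condition
$$\ell'\le\ell+d_r\mathbf 1-d,\qquad \ell_r=\ell'_r=0 .$$

Suppose that $\mathcal R$ has an accepting run. By Lemma 2, it has one with all lags at least $-M$. Among these, take a run $(q_i,\ell^i)_{0\le i\le n}$ of minimal length and, subject to that, with minimal sum of all lags.

There are no $i<j$ with $q_i=q_j$ and $\ell^i\ge\ell^j$. Otherwise we could take step $j+1$ directly from position $i$, or stop at $i$ if $j=n$.

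Next, let $0<i<n$ and $h=1+\max\ell^{i+1}$. We claim that
$$\max\ell^i\le h+|V|(M+1).$$
If not, list $h$ and the entries of $\ell^i$ above $h$ in increasing order. Two consecutive values differ by at least $M+2$. Decrease by one all entries of $\ell^i$ above this gap. The ages that change stay above $M$, so they remain in their intervals. The step into position $i$ bounds $\ell^i$ only from above. The step out of it imposes lower bounds of at most $h$. We obtain a run with a smaller sum, a contradiction.

Since $\ell^n=0$, (F3) applies to the pairs $(q_i,\ell^i+M\mathbf 1)$ read backwards. The length of the run and its lags are thus at most Ackermannian, and exhaustive search gives the upper bound.

**Lower Bound.** Take a lossy machine with $k$ counters, and a pipeline of $2k+1$ processes of which only the last, $r$, has a clock. Pair the clockless processes into blocks $B_k\to\dots\to B_1\to\{r\}$. We build a round automaton over these blocks.

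The lags of the blocks satisfy $0\le\ell_1\le\dots\le\ell_k$. They store the counter values in sorted order. The state stores the control state of the machine and a bijection between counters and blocks. The operations on the counter held by $B_i$ are implemented as follows.

- An increment has label $0$ at $B_i$ and $1$ elsewhere.
- A decrement has label $1$ at $B_i$ and $0$ elsewhere.
- A zero test passes through a state requiring age $0$ on all channels between $B_i$ and $r$.

The automaton may also exchange the counters of two adjacent blocks, by passing through a state that requires age $0$ between them. Tests and exchanges use label $0$. Finally, add a loop with label $0$ at each state, and connect the source and target states of the machine to the initial and final states with label $0$.

Additional waiting only decreases lags, so every run describes a lossy computation. Conversely, split a lossy computation into tests and unit changes. Before each change, use exchanges to move the affected counter to the appropriate end of its group of equal values. The change then preserves the order and can be simulated. At the target, all lags are lost.

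The automaton has size $k!$ times a polynomial. Lemma 1 and (F2) complete the proof. ∎

### 4.3 Decidable Reachability for Small Architectures

**Theorem 6.** *Reachability is decidable over every architecture that has at most two exact processes and no admissible set of three channels.*

**The Idea.** In a normal run, at most two ages are large at any time, and they behave like two counters with zero tests. Such counters gain their power from exact multiplication, performed by moving a value from one counter to the other. Here some block can always pause, which blurs every factor other than $0$ and $1$ into an interval of factors. Iterating a blurred multiplication fills in all large numbers.

Call a relation on $\mathbb N$ *wide* if it has the form $b+\mathbb Np+\mathbb Np'$, with $b,p,p'\in\mathbb N^2$ and $p,p'$ linearly independent. Call it *narrow* if it has the form $b+\mathbb Np$, where $p$ is $(k,0)$, $(0,k)$ or $(k,k)$ for some $k\ge0$. The next two lemmas are proved in Appendices C and D.

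**Lemma 7.** *Suppose every state of a 2-VASS has a loop with the same effect $g\in\{-1,0,1\}^2\setminus\{0\}$. For all states $q,q'$ and all $u,u'\in\{(1,0),(0,1)\}$, the relation*
$$\{(x,x') : (q,xu)\to^*(q',x'u')\}$$
*is a finite union of wide and narrow relations.*

**Lemma 8.** *Consider a finite graph whose edges update a value in $\mathbb N$ according to wide or narrow relations. From any initial node and value, the values reachable at each node form an ultimately periodic set.*

*Proof of Theorem 6.* Take $\mathcal R$ and $M$ from Lemma 2, and add a loop with label $0$ at every state. This does not affect acceptance, since a step along such a loop can be merged with the next step, or dropped at the end of a run.

Let $G$ be the graph whose vertices are the pairs (state, age vector) of normal configurations, and whose edges are the steps with increment in $\{0,1\}^V$. We must decide whether the final vertex of $G$ is reachable from the initial one. An edge changes each age by at most one, and at most two channels are long at any vertex.

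**Border Vertices.** Call a vertex a *border vertex* if at most one of its ages exceeds $M+1$. The initial and final vertices are of this kind. We represent a border vertex by a node and a value. The node consists of the state, a channel $e$, and the ages of all other channels, which must be at most $M+1$. The value is the age of $e$.

There are finitely many nodes. Only finitely many vertices have several representations, and we link these representations by singleton relations. Edges of $G$ between border vertices give finitely many narrow relations, because above $M+2$ their availability and effect do not depend on the value.

**Excursions.** At any other vertex, two ages exceed $M+1$. Their channels form the set $F$ of long channels. At each neighbouring vertex both are still long, so the set of long channels is again $F$. Hence an excursion between two successive border vertices, including its ends, stays in the subgraph $G_F$ where the set of long channels is $F$.

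The graph $G_F$ is the configuration graph of a 2-VASS. Its states record the state of $\mathcal R$ and the ages outside $F$. Its counters are the two ages in $F$ minus $M+1$. Its border vertices are the configurations on the axes.

One of the three blocks of $F$ contains no exact process. Advancing that block by one, along a loop with label $0$, leaves the state of the 2-VASS unchanged. It adds a fixed nonzero vector of $\{-1,0,1\}^2$ to the counters. By Lemma 7, the paths in $G_F$ between border vertices give finitely many wide and narrow relations.

**The Algorithm.** Let $\leadsto$ be the union of all the relations above. It is effectively Presburger definable by (F4), and its reflexive transitive closure is reachability between border vertices. By Lemma 8, the set of reachable border vertices is Presburger definable.

Thus, if the final vertex is unreachable, some Presburger set contains the initial vertex, is closed under $\leadsto$, and omits the final vertex. These conditions are decidable for a given formula. We search in parallel for such a formula and for a path to the final vertex. Exactly one search succeeds. ∎

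**Corollary 9.** *Reachability is decidable for architectures with at most three processes of which at most two are exact. It is also decidable for architectures with at most five processes of which one is exact and the others are clockless.*

*Proof.* The first claim is immediate from Theorem 6. For the second, let $r$ be the exact process, and suppose there is an admissible set $F$ of three channels.

A leaf of $\mathcal A/F$ that does not contain $r$ has at least two processes, since otherwise it would be a terminal whose only channel is in $F$. At most one of the four blocks is that large. So $\mathcal A/F$ is a path $\{r\},\{u\},\{u'\},\{v,v'\}$.

All channels of $u$ and $u'$ lie in $F$, so neither is a terminal. The channels of $F$ therefore point the same way. The remaining channel is incident with a clockless leaf. Hence $\mathcal A$ is aligned, and Theorem 5 applies. ∎

## 5 The Decidability Border

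**Theorem 10.** *Suppose that the core of $\mathcal A$ has at least eight processes. Then reachability over $\mathcal A$ is decidable if and only if $\mathcal A$ has no exact process or is aligned.*

*Proof.* Decidability is Theorem 5. For the converse, we find a solid set to which Theorem 3 applies.

Root the core at one of its leaves, and partition it from the top down. The root forms a part on its own. Each topmost remaining vertex is paired with one of its children, or stays alone if it has none. This gives at least $1+\lceil7/2\rceil=5$ parts. Add each deleted leaf to the part of its neighbour.

A clockless leaf of the core has a deleted neighbour, so no part is now a single clockless process. The channels between parts thus form a solid set. Nonempty subsets of solid sets are solid, so there is a solid set $F_0$ of four channels.

We claim that every channel $g$ of the core forms a solid set with two other channels of $F_0$. This is clear if $g\in F_0$. Otherwise, the only clockless processes that $F_0\cup\{g\}$ can isolate are the endpoints of $g$. An endpoint isolated in this way is not a leaf, so it has another channel, which lies in $F_0$. Removing one such channel per isolated endpoint restores solidity and leaves at least two channels of $F_0$. This proves the claim.

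If there are two exact processes, choose $g$ on the path between them and apply Theorem 3(c). Suppose instead that $r$ is the only exact process and $\mathcal A$ is not aligned. If $F_0$ contains both directions relative to $r$, so does one of its three-element subsets. If not, choose $g$ in the core with the direction opposite to that of $F_0$. In both cases Theorem 3(b) applies. ∎

For pipelines the threshold is lower. Let $n\ge8$, let $P_j$ be exact, and let the other processes be clockless. If $j\in\{1,2,n-1,n\}$, the pipeline is aligned. Otherwise there are at least two processes on one side of $P_j$ and at least four on the other, and Theorem 3(b) gives undecidability.

When every process is able to wait on its own, no size condition is needed.

**Theorem 11.** *Suppose that every process of $\mathcal A$ is exact or lazy. Then reachability over $\mathcal A$ is decidable if and only if one of the following holds:*

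1. *no process is exact;*
2. *$\mathcal A$ is aligned;*
3. *there are at most three processes, and at most two are exact.*

*Proof.* These cases are decidable by Theorem 5 and Corollary 9. If none holds, then either three processes are exact, or there are at least three channels. In the latter case we can choose three channels that separate two exact processes, or that contain both directions relative to the only exact process. Every nonempty set of channels is solid, so Theorem 3 applies. ∎

## 6 Discussion

The least number of local clocks that makes acyclic CTA undecidable is one. In all trees with at least eight non-leaf processes, decidability depends only on how many processes are exact and on the orientation of the core.

Some small architectures remain unclassified, because a set of channels can be admissible without being solid. This happens when it isolates a clockless process that both reads and writes. In particular, our results place the least number of processes for one-clock undecidability at six or seven, and we do not know which it is. The pipeline of six processes with its clock at $P_3$ is an open case. With two clocks in different processes, the least number lies between four and six. Finally, the algorithm of Theorem 6 comes with no complexity bound.

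# Appendix

## A Proof of Lemma 1

We first translate the automaton into a round automaton over $\mathcal A$ whose labels vanish at clockless processes. We then distribute that automaton over the processes.

**From Blocks to Processes.** Identify a vector on blocks with a vector on $V$ that is constant on each block. Accordingly, let each original state assign $\{0\}$ to the channels outside $F$.

Enumerate the processes as $v_1,\dots,v_n$ so that the receiver of each channel comes before its sender. Replace each transition $(q,d,q')$ by a chain of $n+1$ transitions through fresh states. For $j\le n$, let $B$ be the block of $v_j$.

- The $j$-th transition has label $d_B$ at $v_j$, unless $v_j$ is clockless. All its other entries are $0$.
- Its target state requires age at least $d_B$ on every channel that enters $v_j$ from within $B$.

The last transition has label $0$ and leads to $q'$.

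An original step from $t$ to $t'$ is simulated by switching the coordinates from $t$ to $t'$ in the order $v_1,\dots,v_n$. Ages stay nonnegative because receivers move first. Each newly tested age equals $t'_B-t_B\ge d_B$.

Conversely, suppose the chain leads from $t$ to $t'$. If $B$ contains an exact process, then $t'_B-t_B=d_B$. If it contains a lazy process, then $t'_B-t_B\ge d_B$. Otherwise, by solidity, $B$ contains a channel $u\to v$. Some intermediate vector $s$ satisfies $s_v-s_u\ge d_B$, and so
$$t'_B\ge s_v\ge s_u+d_B\ge t_B+d_B .$$
Thus the chain performs exactly the original steps.

**From Rounds to Messages.** A clockless process cannot guarantee that its operations in one round happen at the same date. We compensate by using each channel twice, in nested order.

Enumerate the channels as $e_1,\dots,e_m$ so that every prefix forms a subtree. Each process $p$ has a copy of the round automaton, with the final state as its target. To simulate a transition $\tau=(q,d,q')$, it goes through those letters of
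$$e_m\cdots e_2\,e_1\,e_1\,e_2\cdots e_m$$
that are incident with $p$. On an outgoing channel it writes $\tau$. On an incoming channel $e$ it reads $\tau$ with age in $I_{q'}(e)$, regarded as a closed real interval.

If $p$ is exact, these operations are guarded by $x_p=d_p$. If $p$ is lazy, they are guarded by $x_p\ge d_p$. In both cases, the last one resets $x_p$.

An accepting run gives a witness, in which $p$ performs all of round $i$ at date $t^i_p$.

Conversely, take a witness. Since the tree is connected, all processes follow the same sequence of transitions. Fix a round. For each endpoint $p$ of $e_j$, let $J(p,j)$ be the closed time interval between its two operations on $e_j$. For fixed $p$, these intervals increase with $j$ under inclusion.

We choose real dates $t_p$, by induction on $j$, so that both endpoints $p$ of $e_j$ have $t_p\in J(p,j)$, and $\mathrm{age}_{e_j}(t)$ lies in the required interval. For $e_1$, take the write and read dates of its first message.

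For $j>1$, exactly one endpoint $p$ of $e_j$ already has a date, and this date lies in $J(p,j)$ by nesting. The two messages on $e_j$ give two points (write date, read date) in the plane. Some point on the segment between them has the chosen date in the coordinate of $p$. Use it to define the date of the other endpoint. Its age lies in the required interval by convexity.

This gives a vector $t^i$ for each round, and we put $t^0=0$. The guards and the order of operations ensure $t^i-t^{i-1}\ge d^i$, with equality at exact processes. All these conditions are conjunctions of constraints $y-z\ge k$ with $k\in\mathbb Z$. They survive rounding every date down, as in digitization [9]. We obtain an accepting run. ∎

## B Proof of Lemma 2

Let $K$ be the largest constant of the CTA, and let $M=K+1$. An *action* is an internal transition, or a write together with a read of the same message on the same channel.

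**Construction of $\mathcal R$.** We adapt the region construction [18] to local dates; compare [4]. Let $\theta_p$ be the local date of $p$, and let $z_x$ be the date of the last reset of clock $x$. The vector of $\mathcal R$ represents $\lfloor\theta\rfloor$. A state records:

- the locations of the processes;
- the order, including equalities, of $0$ and the fractional parts of all $\theta_p$ and $z_x$;
- for each clock $x$ of a process $p$, a number $k_x\le M$, intended to be $\min(M,\lfloor\theta_p\rfloor-\lfloor z_x\rfloor)$.

These data determine the truth of all guards. In discrete time, all fractional parts are required to be $0$.

A transition first chooses how the new fractional parts of the local dates are ordered, among themselves and relative to the recorded ones. It chooses a label $d\in\{0,1\}^V$, with $d_p=1$ whenever the fractional part of $\theta_p$ decreases. It adds $d_p$ to $k_x$ for each clock $x$ of $p$, capping at $M$. It may then execute one action, checking guards and applying resets.

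If the action reads from $e=(u,v)$ with interval $I$, the target state assigns to $e$ the set
$$\{n\in\mathbb N: n+\mathrm{frac}(\theta_v)-\mathrm{frac}(\theta_u)\in I\}.$$
This is an interval with finite endpoints at most $M$, and it is determined by the recorded order. If it is empty, the transition is omitted.

The initial state records the initial locations, with all numerical data zero. Every state whose locations are the targets has a transition with label $0$ to the final state.

**(3) implies (1).** Take an accepting run with vectors $t^i$. Choose fractional parts step by step in the prescribed orders; in dense time this is possible by density. Add them to the $t^i$ to obtain nondecreasing local dates.

For exact processes, the numbers $k_x$ have their intended values, so the guards hold. For lazy processes they can only be too small, so the lower-bound guards hold as well. Every read has an age in its interval. We obtain a witness.

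**(1) implies (2).** Take a witness, and an integer $T$ bounding its dates. Let a *schedule* be a nondecreasing sequence of date vectors from $0$ to $T\mathbf 1$, all with nonnegative ages. Each position other than the first and last may carry one action. Each process must see its transitions of the witness in order, at their dates, and each write must share its position with the matching read.

A schedule exists, by induction on the tree. The case of one process is clear. Otherwise remove a leaf $u$, treat its neighbour's operations on their common channel as internal, and schedule the rest.

Suppose the channel is $u\to v$. Attach each write of $u$ to the position of the matching read. Immediately before that position, insert copies of its vector that carry the internal transitions of $u$ since its previous write. Insert the remaining internal transitions of $u$ in the same way before the last position.

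Let $\theta_u$ be the date of the latest transition of $u$ carried so far. It is $0$ before the first such transition, and we set it to $T$ at the last position. It changes only at positions where $\theta_v$ is at least its new value, so $\theta_u\le\theta_v$ throughout. The case $v\to u$ follows by reversing time and channels, since the construction uses only the dates and the order of transitions.

Next, between consecutive vectors $\theta\le\theta'$, insert the vectors $\min(\theta',\theta+j\mathbf 1)$ for $j=1,2,\dots$, until $\theta'$ is reached. Ages remain nonnegative, and every coordinate now grows by at most one per step.

Finally, treat the terminals one at a time. If $u$ has only outgoing channels, replace $\theta_u$ at every position by
$$\max\Bigl(\theta_u,\ \min_{u\to v}\theta_v-M\Bigr).$$
If it has only incoming channels, replace $\theta_u$ by
$$\min\Bigl(\theta_u,\ \max_{v\to u}\theta_v+M\Bigr).$$
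The first and last vectors are unchanged, and increments stay in $[0,1]$. An age that changes becomes smaller but stays at least $M>K$, so all reads remain valid. The process $u$ has no guards to violate.

Afterwards, at every position, some channel of $u$ has age at most $M$. Later replacements preserve this, because they never increase ages. Taking integer parts now gives a normal accepting run of $\mathcal R$.

The implication from (2) to (3) is trivial. ∎

## C Proof of Lemma 7

By (F4), the relation is covered by finitely many schemes $\alpha_0\beta_1^{n_1}\alpha_1\cdots\beta_k^{n_k}\alpha_k$ from $q$ to $q'$. Treating the exponents $0$ and $1$ as separate schemes, we may assume that all $n_i\ge2$.

Such a path is a run if and only if the counters are nonnegative along each $\alpha_i$ and along the first and last copy of each $\beta_i$. The tuples $(x,x',n_1-2,\dots,n_k-2)$ describing runs from $xu$ to $x'u'$ are therefore the natural solutions of a system of linear equations and inequalities. They form a finite union of translates of the finitely generated monoid of homogeneous solutions.

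A homogeneous solution is a polygonal line from $xu$ to $x'u'$. Its $i$-th side is a nonnegative multiple of the effect of $\beta_i$, and all its corners lie in the nonnegative quadrant. Conversely, every rational line of this kind has a positive multiple that is a homogeneous solution. Let $H$ be the projection of the monoid to $(x,x')$.

If $H$ spans the plane, it is a finite union of wide relations. Indeed, take one generator on each extreme ray; every generator has a positive multiple in the monoid of these two. If $H$ lies in an axis or in the diagonal, it is a finite union of narrow relations.

In the remaining case, $H$ lies on a line through the origin and contains a pair $(x,x')$ of distinct positive numbers. We enlarge the scheme so that its projected monoid spans the plane. This suffices, because the runs along the enlarged scheme still belong to the 2-VASS.

Take a polygonal line for $(x,x')$. None of its corners is the origin, since stopping there would give $(x,0)\in H$. Among its corners on the axes, there are two successive ones, $P$ and $P'$, at different distances from the origin. All corners between them lie in the open quadrant.

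Suppose first that $P$ and $P'$ lie on the same axis. Scale the sides between them by $1+\eta$, for a small rational $\eta>0$. The intermediate corners stay in the open quadrant, and $P'$ moves to $cP'$ for some positive $c\ne1$. Scaling all later sides by $c$ gives a polygonal line for $(x,cx')$. This contradicts the assumption that $H$ lies on a line.

So $P$ and $P'$ lie on different axes. The midpoint of the side leaving $P$ is then in the open quadrant. Let $\beta_i$ be the cycle of that side, and let $\delta$ be the loop with effect $g$ at its first state. Enlarge the scheme by replacing $\beta_i^{n_i}$ with
$$\beta_i^{n'}\delta^{\,l}\beta_i^{n''},\qquad n',n''\ge1,\quad l\ge0 .$$
This retains all old paths. The description by linear constraints still applies, since for $\delta^l$ it is enough to require nonnegativity at both ends.

The entries of $w=P'-P$ are nonzero and have different absolute values. Hence $w$ is parallel neither to $g$ nor to an axis. For each rational $\zeta>0$ there is thus an $\eta$, proportional to $\zeta$, such that $\eta w+\zeta g$ is parallel to the axis of $P'$. This vector is nonzero.

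Scale the sides between $P$ and $P'$ by $1+\eta$, and insert a side $\zeta g$ at the midpoint above. For small $\zeta$, the intermediate corners stay in the open quadrant, and $P'$ moves to $cP'$ for some positive $c\ne1$. Scale the later sides by $c$. The projected monoid of the enlarged scheme now contains positive multiples of both $(x,x')$ and $(x,cx')$, so it spans the plane. ∎

## D Proof of Lemma 8

**Removing Congruences.** Let $m$ be a positive common multiple of the determinants $\det(p,p')$ of the wide relations and the nonzero entries of the narrow periods. Store $x\bmod m$ in the node and replace the value $x$ by $\lfloor x/m\rfloor$. It suffices to prove the lemma for the resulting graph.

Since $m\mathbb Z^2\subseteq\mathbb Zp+\mathbb Zp'$ for each wide relation, the edges split into three kinds:

1. *cones*, consisting of all integer points in a translate of a two-dimensional convex cone;
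2. *translations*, of the form $b+\mathbb N(1,1)$;
3. Presburger relations in which one coordinate is constant.

Under an edge of the third kind, the image of every set is ultimately periodic.

A cone contains a *sector*
$$\{(x,x') : x\ge x_0,\ \lambda x\le x'\le\mu x\},\qquad 0<\lambda<\mu .$$
So it maps every infinite arithmetic progression to a cofinite set. It maps a single value to an interval, and hence a finite set to a finite or cofinite set. Cones therefore preserve ultimate periodicity.

**Iterating a Sector.** We claim that an infinite set $Y\subseteq\mathbb N$ closed under a sector is cofinite. Shrinking the sector, we may assume $\lambda>1$ or $\mu<1$.

Suppose $\lambda>1$. For large $x$, the images of $x$ and $x+1$ overlap. So, for large $a$, the integer interval $[a,b]$ has image $[\lceil\lambda a\rceil,\lfloor\mu b\rfloor]$. Starting from one large value, the $k$-th image is an interval $[a_k,b_k]$ with $a_k=O(\lambda^k)$ and $b_k=\Omega(\mu^k)$. Eventually $a_{k+1}\le b_k$. Thus every large value reaches all sufficiently large values, and $Y$ is cofinite.

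If $\mu<1$, apply the same argument to the inverse relation. Every large value is then reachable from all sufficiently large values, and hence from a member of $Y$. This proves the claim.

**Conclusion.** For an edge $e$ that is not a translation, let $Y_e$ be the set of values obtained by runs whose last edge is $e$. Call $e$ *bad* if $Y_e$ is not ultimately periodic. A bad edge must be a cone.

The values at any node are obtained from the initial value and the sets $Y_f$ by paths of translations. The translations form a one-counter automaton. By (F5), the values at a node are therefore ultimately periodic unless a path of translations, possibly empty, leads to it from a bad edge.

Suppose there is a bad edge. Since cones preserve ultimate periodicity, the source of every bad edge is reached from a bad edge by a path of translations. Going backwards, we find a cycle of cones and translations that ends with a bad edge $e$.

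The composition of two sectors contains a sector, and so does the composition of a sector and a translation in either order. Hence the infinite set $Y_e$ is closed under a sector. By the claim it is cofinite, a contradiction. There are no bad edges, and the lemma follows. ∎
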